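# The Price of Avoiding Collapse: How Additive Can a Learned Encoder Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual world model adds the residual of an observed transition to its prediction for another action. Balestriero, LeCun and Varaku bounded the relative error of this rule by $O(h^2)$ for transitions of duration $h$ in smooth coordinates, and proposed training the encoder to reduce it. We determine what such training can achieve when actions and disturbances move all $d$ coordinates of a periodic state. Our lower bounds cover all measurable encoders, even those chosen with the simulator in hand. In each such world, the best error is $\Theta(h^2)$ without constraints and $\Theta(\min\{1,h^2D^{2/d}\})$ for whitened embeddings of width $D$. For isotropic Gaussian embeddings, the target of recent joint-embedding predictive architectures (JEPAs), the exponent itself changes: the optimum is $\Theta(h^{2d/(2D-d)})$ for every $D\ge d+3$. When the disturbance is an offset distributed like the command, we find the optimum up to $o(1)$, uniformly in the width. It equals $4h^{d/D}/(1+h^{d/D})$. Thus, asymptotically, reusing the residual in a Gaussian embedding can beat ignoring the outcome only below the width $d\log_3(1/h)$.

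## 1 Introduction

A boat is steered through a hidden current, and we see where it lands. Where would another command have taken it? Balestriero, LeCun and Varaku [1] answer by *residual reuse*: keep the gap between the observed and predicted embeddings, and add it to the prediction for the other command. They measure the error by the *interaction ratio* $\rho$, which is below one exactly when reuse beats the best prediction that ignores the outcome. For smooth encoders that separate disturbances, they prove $\rho=O(h^2)$.

The ratio depends on the coordinates. On their boat it vanishes in position coordinates under a uniform current, yet equals $1.92$ in the 768 features of a pretrained encoder. Their second open direction is to train an encoder or readout, for instance in simulation, so that actions and disturbances add. Their minimax theorem does not limit this proposal, because it fixes the coordinates and withholds the simulator.

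We prove limits that survive both freedoms. The strongest come from the constraints that keep a JEPA from collapsing. Its embedding is pushed toward identity covariance [2] or toward a standard Gaussian law [3, 4]. A bounded embedding must bend as the state moves, and one that fills more dimensions than the state has must bend sharply. That bending is the interaction. For the offset worlds of Section 3.3, the best Gaussian encoder of width $D$ satisfies

$$
\boxed{\ \inf_{\mathcal E\ \text{Gaussian}}\rho_h(\mathcal E)=\frac{4\,h^{d/D}}{1+h^{d/D}}+o(1)\ }\tag{1}
$$

as $h\to0$, uniformly in $D$. The formula does not depend on the drift, the actuator geometry or the shape of the noise law.

Two follow-ups to [1] work in given coordinates. Ning [7] transports the residual by a fitted matrix, and Serval [8] splits the second-order coupling into symmetric and antisymmetric parts. Optimization over all Gaussian encoders has been studied for a different loss, the alignment of two views. Klindt et al. [5] solve it for Gaussian latents when $D=d$. The result closest to ours is a rate–distortion lower bound on that loss for $D>d$, reported by Senge [6]. It controls first differences, which form the *denominator* of $\rho$, and our inequality (6) is the same argument. Bounding the ratio requires the second-order inequality (7), a comparison between worlds, and matching constructions.

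Several of our tools are classical. The spectral treatment of whitening follows slow feature analysis [9], and minimizing second derivatives recalls Hessian eigenmaps [10]. The constructions use soft covering [11, 12] and diffusion smoothing as in random matching [13]. Fitting a measure by a surface under a smoothness budget is studied in [14].

The paper makes three contributions.

- **First**, we show that the interaction ratio of an encoder is the same, up to constants, in every regular world. In particular, no encoder improves on the exponent two (Theorem 1).
- **Second**, we find the optimal order under whitening and under the Gaussian constraint (Theorems 2 and 4).
- **Third**, we prove (1), which gives a sharp critical width (Theorem 6).

## 2 The Interaction Ratio Is a Property of the Encoder

### 2.1 Residual Reuse in Learned Coordinates

**Worlds.** The state lies in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with its uniform probability measure. As in [1], action and disturbance act through separate channels and are held fixed for a duration $h$:

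$$\dot s=v(s,a)+b(s,\varepsilon),\qquad a,\varepsilon\in\mathbb R^d .$$

The source $S$ is uniform. The factual and alternative actions $A,A'$ have the same law, and $S,A,A',\varepsilon$ are independent.

**Definition (Regular world).** A world is *regular* if:

- $v$ and $b$ are smooth;
- $\partial_av(s,0)$ and $\partial_\varepsilon b(s,0)$ are invertible for every $s$;
- $A$ and $\varepsilon$ are bounded, and their laws dominate a positive multiple of Lebesgue measure on a ball around $0$.

**Encoders.** An encoder of width $D$ is any nonconstant $\mathcal E\in L^2(\mathbb T^d;\mathbb R^D)$. It may depend on the world and on $h$. It is *whitened* if $\operatorname{Cov}\mathcal E(S)=I_D$, and *Gaussian* if $\mathcal E(S)$ has law $\gamma=N(0,I_D)$. Gaussian encoders exist in every width. They model a regularizer that has reached its target, as in [5].

**The ratio.** Let $Y(a)$ be the endpoint under action $a$. Put $Z(a)=\mathcal E(Y(a))$ and $\mu(S,a)=\mathbb E[Z(a)\mid S]$. We pool the numerator and denominator of the ratio in [1] over sources and actions:

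$$
\rho_h(\mathcal E)=\frac{\mathcal N_h}{\mathcal V_h}
=\frac{\mathbb E\,|Z(A)+\mu(S,A')-\mu(S,A)-Z(A')|^2}{\mathbb E\,|Z(A')-\mu(S,A')|^2}.
$$

A lower bound on $\rho_h$ also bounds the ratio at the worst source and action pair. Replacing $\mu$ in the numerator by a fitted predictor can only increase it.

Write $Y=Y(A)$ and $Z=Z(A)$. Call a function *additive* if it has the form $f(S,A)+g(S,\varepsilon)$. Expanding the squares gives the Hoeffding decomposition

$$
\begin{aligned}
\mathcal V_h&=\mathbb E|Z|^2-\mathbb E\big|\mathbb E[Z\mid S,A]\big|^2,\\
\tfrac12\mathcal N_h&=\mathcal V_h-\mathbb E\big|\mathbb E[Z\mid S,\varepsilon]\big|^2+\mathbb E\big|\mathbb E[Z\mid S]\big|^2 .
\end{aligned}\tag{2}
$$

Hence $\frac12\mathcal N_h$ is the squared $L^2$ distance from $Z$ to the additive functions, and $\rho_h\le2$.

### 2.2 Every Regular World Behaves Like a Uniform Current

Consider the uniform current $Y=S+h(A+\varepsilon)$, where $A$ and $\varepsilon$ have a common law $\nu$ with characteristic function $\hat\nu$. Parseval's identity turns (2) into

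$$
\mathcal V_h=\sum_{\xi\in\mathbb Z^d}\big(1-|\hat\nu(h\xi)|^2\big)|\hat{\mathcal E}(\xi)|^2,\qquad
\mathcal N_h=2\sum_{\xi\in\mathbb Z^d}\big(1-|\hat\nu(h\xi)|^2\big)^2|\hat{\mathcal E}(\xi)|^2 .\tag{3}
$$

We call the case $\nu=N(0,I_d)$ the *reference boat*. Its ratio is

$$
\bar\rho_h(\mathcal E)=\frac{2M_2}{M_1},\qquad M_j=\sum_\xi x_\xi^{\,j}\,|\hat{\mathcal E}(\xi)|^2,\qquad x_\xi=1-e^{-h^2|\xi|^2}.\tag{4}
$$

**Theorem 1 (Comparison of worlds).** *For every regular world there are $c,C,h_0>0$ such that every encoder, of any width, satisfies*

$$cM_1\le\mathcal V_h\le CM_1,\qquad cM_2\le\mathcal N_h\le CM_2\qquad(0<h\le h_0).$$

*In particular, $\rho_h(\mathcal E)\asymp\bar\rho_h(\mathcal E)$ and $\inf_{\mathcal E}\rho_h(\mathcal E)\asymp h^2$.* (Proof in Appendix A.)

The minimax bound of [1] comes from two worlds that factual data cannot distinguish. The $h^2$ floor here holds in each regular world separately, with nothing unknown about it.

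## 3 Avoiding Collapse Costs Additivity

The floor is attained by a single Fourier feature. Table 1 shows what happens when the encoder must use its whole width.

| Constraint | Best ratio | Where |
|---|---|---|
| None | $\Theta(h^2)$ | Theorem 1 |
| Whitened | $\Theta(\min\{1,h^2D^{2/d}\})$ | Theorem 2 |
| Gaussian, fixed $D\ge d+3$ | $\Theta(h^{2d/(2D-d)})$ | Theorem 4 |
| Gaussian, $D>d$, one encoder for all $h$ | does not tend to $0$ | Corollary 5 |
| Gaussian, any $D$, balanced offsets | $4h^{d/D}/(1+h^{d/D})+o(1)$ | Theorem 6 |

**Table 1. What training the encoder can achieve in a regular world.**

With $\Sigma=\operatorname{Cov}\mathcal E(S)$, Cauchy–Schwarz gives

$$M_1^2\le M_2\operatorname{tr}\Sigma.\tag{5}$$

This is the precise sense in which an embedding that moves quickly must also bend.

### 3.1 Whitening Costs a Power of the Width

The *effective rank* of an encoder is $R=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$. It equals $D$ for a whitened encoder, and it can be estimated from factual frames alone.

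**Theorem 2 (Effective rank forces interaction).** *In a regular world with $h\le h_0$, every encoder satisfies $\rho_h\gtrsim\min\{1,h^2R^{2/d}\}$. Over whitened encoders of width $D$,*

$$\inf\rho_h\asymp\min\{1,h^2D^{2/d}\}.$$

*The constants depend only on the world. On the reference boat with $h\le1$, every encoder also satisfies $\bar\rho_h\ge2-2(3/h)^d/R$.* (Proof in Appendix B.)

So on the reference boat, encoders of very large effective rank approach the worst possible value, two.

### 3.2 A Gaussian Embedding Changes the Exponent

A volume count suggests the answer. Suppose that one transition moves the embedding by about $r$. By (5), it bends by at least about $r^2$, for a ratio of order $r^2$ at best. Each of the $h^{-d}$ patches of the state space then maps into a plate with $d$ sides of length $r$ and $D-d$ sides of length $r^2$. The plates must fill a volume of order one, so $r^{2D-d}\gtrsim h^d$.

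This count is only a heuristic, because an encoder need not be smooth or homogeneous. Entropy makes it rigorous. Since $\rho_h$ is unchanged by translating or rescaling the embedding, we may normalize it.

**Lemma 3 (Entropy bounds first and second differences).** *Let $\mathcal E(S)$ be centered, with $\mathbb E|\mathcal E(S)|^2=D$ and relative entropy $\kappa<\infty$ with respect to $\gamma$. For $h\le1$,*

$$(M_1/D)^D\ge e^{-2\kappa}(h/4)^{2d}.\tag{6}$$

*If $D>d$, then also*

$$\Big(\frac{M_1}{d}\Big)^{d}\Big(\frac{M_2}{D-d}\Big)^{D-d}\ge e^{-2\kappa}(h/4)^{2d}.\tag{7}$$

(Proof in Appendix B.)

**Theorem 4 (Optimal exponent for Gaussian encoders).**

*(a) Under the assumptions of Lemma 3, with $D>d$,*

$$\bar\rho_h(\mathcal E)\ge2\,e^{-2\kappa/(2D-d)}\Big(\frac{d\,h^2}{16eD}\Big)^{d/(2D-d)}.$$

*(b) In every regular world, and for every fixed $D\ge d+3$,*

$$\inf_{\mathcal E\ \text{Gaussian}}\rho_h(\mathcal E)\asymp h^{2d/(2D-d)}\qquad(h\to0).$$

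(Proofs in Appendices B and C.)

Part (a) covers any target law of finite variance and finite entropy, such as the uniform law on a cube. It is also explicit. On the planar reference boat, every Gaussian encoder of width 768 has $\bar\rho_h\ge1.95$ at $h=0.01$, and $\bar\rho_h>1$ throughout $10^{-113}\le h\le1$.

The encoders attaining (b) depend on $h$, and they have to.

**Corollary 5 (No Gaussian encoder serves all durations).** *Every fixed Gaussian encoder of width $D>d$ satisfies*

$$\limsup_{h\to0}\bar\rho_h\ge4-2^{1+d/D}>0.$$

*Its interaction ratio therefore fails to tend to zero in every regular world.* (Proof in Appendix B.)

### 3.3 Residual Reuse Stops Helping at Width $d\log_3(1/h)$

The main benchmarks of [1] use actuator offsets that carry about half of the outcome variance. We idealize this setting as follows. A *balanced offset world* is a regular world of the form

$$\dot s=v_0(s)+\Gamma(s)(a+\varepsilon)$$

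in which $A$ and $\varepsilon$ have the same absolutely continuous law $\nu$.

**Theorem 6 (The best ratio at every width).** *In every balanced offset world, let $\rho^*(D,h)$ be the infimum of $\rho_h$ over Gaussian encoders of width $D$. Then*

$$\lim_{h\to0}\ \sup_{D\ge1}\ \Big|\rho^*(D,h)-\frac{4h^{d/D}}{1+h^{d/D}}\Big|=0 .$$

(Proof in Appendix D.)

Write $\delta=h^{d/D}$. The curve $4\delta/(1+\delta)$ crosses one at $\delta=1/3$. So for fixed $\eta>0$ and small $h$:

- if $D\le(1-\eta)\,d\log_3(1/h)$, some Gaussian encoder makes residual reuse better than ignoring the outcome;
- if $D\ge(1+\eta)\,d\log_3(1/h)$, every Gaussian encoder makes it worse.

The proof explains the curve. Inequality (6) forces a fraction $\delta^2$ of the variance to oscillate much faster than one transition, and that part has ratio two. Making the remainder slow reduces its own interaction but lets the fast part dominate. The best compromise puts the remainder at a single local frequency.

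## 4 Conclusion

In regular worlds, training an encoder cannot improve the $h^2$ rate of residual reuse, and the usual ways of preventing collapse make the error larger.

**Additivity belongs in a narrow readout.** The $2d$ features $\cos s_i,\sin s_i$ determine the state and attain $\Theta(h^2)$. The losses in Section 3 come from demanding additivity of the entire embedding. This agrees with the finding in [1] that correction works best after a readout. Their boat has a one-dimensional action, however, so our theorems do not apply to its measured value of $1.92$.

**Limitations.** The results concern error in the metric of the embedding, not error after a decoder. They need the disturbance to move every state coordinate, since static content could fill the surplus width at no cost. They assume a periodic state, and the $h^2$ floor uses this. For $D>d$, an exactly Gaussian encoder cannot be Lipschitz. The Gaussian results therefore describe the target of training, while Theorem 2 applies to every trained network.

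**Open directions.** (i) For $D=d+1$ and $D=d+2$, we prove only the lower half of Theorem 4(b). (ii) Matrix-valued transport [7] escapes Theorem 2: under a uniform current, changing the action rotates Fourier features exactly. Its optimal rate over Gaussian encoders is unknown.

## Appendix A. Proof of the Comparison Theorem

Throughout the appendices, $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. The four quantities in Theorem 1 are sums over embedding coordinates, so we may take $D=1$. In this appendix, $h$ is small and constants depend only on the world.

If $\nu$ is uniform on a fixed ball, then

$$1-|\hat\nu(h\xi)|^2\asymp\min\{1,h^2|\xi|^2\}\asymp x_\xi.\tag{8}$$

**Step 1: upper bounds.** For fixed $(a,\varepsilon)$ and $t\le1$, the flow $s\mapsto s_t$ is a diffeomorphism with Jacobian uniformly bounded above and below. Hence $\mathbb E|\psi(s_t)|^2\lesssim\|\psi\|^2$ for every $\psi$.

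Split $\mathcal E=\phi+\psi$, where $\phi$ contains the frequencies $|\xi|\le1/h$. Then

$$h^2\|\nabla\phi\|^2+\|\psi\|^2\asymp M_1,\qquad h^4\|\nabla^2\phi\|^2+\|\psi\|^2\asymp M_2 .$$

With $L=(v+b)\cdot\nabla$, Taylor's formula reads

$$\phi(Y)-\phi(S)=\int_0^hL\phi(s_t)\,dt=hL\phi(S)+\int_0^h(h-t)L^2\phi(s_t)\,dt .$$

The first form gives

$$\mathcal V_h\le\mathbb E|\mathcal E(Y)-\mathcal E(S)|^2\lesssim M_1.\tag{9}$$

The function $\phi(S)+hL\phi(S)$ is additive, and $\|\nabla\phi\|\le\|\nabla^2\phi\|$. So the second form gives $\mathcal N_h\lesssim M_2$.

**Step 2: the denominator.** Let $B_r$ be the ball of radius $r$ around $0$. Fix a source $s$ and use the coordinates

$$u=v(s,a)-v(s,0),\qquad w=b(s,\varepsilon)-b(s,0).$$

For some $r>0$ independent of $s$, these changes of variable have smooth local inverses on $B_{8r}$, with uniform bounds. In these coordinates, the law of $(A,\varepsilon)$ dominates a multiple of $du\,dw$ on $B_{8r}^2$.

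The endpoint is $Y=\tau(s)+h\Psi(u,w)$, where

$$\tau(s)=s+h\big(v(s,0)+b(s,0)\big),\qquad\Psi(u,w)=u+w+O(h)\ \text{ in }C^2 .$$

The map $\tau$ is a diffeomorphism of $\mathbb T^d$ with Jacobian near one. If either argument of $\Psi$ is fixed in $B_r$, then $\Psi$ maps $B_{8r}$ diffeomorphically, with Jacobian near one, onto a set containing $B_{3r}$.

Put $\Phi_s(x)=\mathcal E(\tau(s)+hx)-\mathcal E(s)$. Note that $2\mathcal V_h$ is the mean squared difference between two embeddings that share $S,A$ and have independent disturbances. Therefore

$$\mathcal V_h\gtrsim\int\!\!\int_{B_{3r}^2}|\Phi_s(x)-\Phi_s(x')|^2\,dx\,dx'\,ds\gtrsim M_1,$$

by (3) and (8). The same change of variables, combined with (9), gives

$$\int\|\Phi_s\|^2_{L^2(B_{3r})}\,ds\lesssim M_1.\tag{10}$$

**Step 3: the numerator, up to an error term.** Since $\mathcal E$ need not be continuous, we cannot replace $\Psi(u,w)$ by $u+w$ inside $\Phi_s$. We make the replacement in its additive part instead, which is smooth.

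Let $\chi$ be a smooth probability density supported in $B_r$ and positive on the closure of $B_{r/2}$. Let $f(u)+g(w)$ be the projection of $\Phi_s\circ\Psi$ onto the additive functions in $L^2(\chi\otimes\chi)$. By domination, its squared error is $O(N(s))$. Here $N(s)$ is the squared distance from $Z$ to the additive functions given $S=s$, so $\int N(s)\,ds=\mathcal N_h/2$.

For $w\in B_r$, up to an additive constant,

$$g(w)=\int\Phi_s(\Psi(u,w))\chi(u)\,du=\int_{B_{3r}}\Phi_s(x)K(x,w)\,dx,$$

where $K(\cdot,w)$ is the density of the image of $\chi$ under $\Psi(\cdot,w)$. The $C^2$ bound on $\Psi$ gives $|\nabla_wK|\lesssim1$. Thus $g$ is Lipschitz on $B_r$, with constant $O(\|\Phi_s\|_{L^2(B_{3r})})$.

For $u,w'\in B_{r/4}$, let $w$ solve $\Psi(u,w)=u+w'$. Then $w=w'+O(h)$ lies in $B_{r/2}$, and $(u,w')\mapsto(u,w)$ is injective with Jacobian near one. Hence

$$\int_{B_{r/4}^2}|\Phi_s(u+w')-f(u)-g(w')|^2\,du\,dw'\lesssim N(s)+h^2\|\Phi_s\|_{L^2(B_{3r})}^2 .$$

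Up to a constant, the left side bounds the squared distance to additivity at source $\tau(s)$ for the uniform current with $\nu$ uniform on $B_{r/4}$. Integrating over $s$ and using (3), (8) and (10), we obtain

$$M_2\lesssim\mathcal N_h+h^2M_1.\tag{11}$$

**Step 4: removing the error term.** It remains to show that $h^2M_1\lesssim\mathcal N_h$. Otherwise there are $h=h_n\to0$ and centered encoders $\mathcal E_n$ with $M_1=h^2$ and $\mathcal N_h=o(h^4)$. By (11),

$$\sum_\xi\min\{|\xi|,1/h\}^2|\hat{\mathcal E}_n(\xi)|^2\asymp1,\qquad\sum_\xi\min\{|\xi|,1/h\}^4|\hat{\mathcal E}_n(\xi)|^2\lesssim1 .$$

For fixed $\ell$ and large $n$, the frequencies $|\xi|>\ell$ contribute $O(\ell^{-2})$ to the first sum. So a subsequence converges weakly in $L^2$ to a nonconstant function $\phi$.

Let $\psi$ be smooth on $\mathbb T^d$. Let $p,q$ be smooth functions of integral zero, supported in the ball where the laws dominate Lebesgue measure. The weight in

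$$I_n=\iiint\psi(s)\,p(a)\,q(\varepsilon)\,\mathcal E_n(Y)\,ds\,da\,d\varepsilon$$

annihilates additive functions, so $|I_n|\lesssim\sqrt{\mathcal N_h}=o(h^2)$.

On the other hand, moving the flow onto $\psi$ gives

$$\int\psi(s)\,\mathcal E_n(Y)\,ds=\int\mathcal E_n\Big(\psi+hL^*\psi+\tfrac{h^2}{2}(L^*)^2\psi\Big)ds+O(h^3).$$

Integration against $pq$ retains only the cross terms in $(L^*)^2$. Dividing by $h^2$ and passing to the limit, we find that, as distributions,

$$(XX'+X'X)\phi=0,\qquad X=\Big(\int p(a)v(\cdot,a)\,da\Big)\!\cdot\!\nabla,\quad X'=\Big(\int q(\varepsilon)b(\cdot,\varepsilon)\,d\varepsilon\Big)\!\cdot\!\nabla .$$

Take $p=-\partial_i\chi_0$ and $q=-\partial_j\chi_0$, where $\chi_0$ is a smooth density concentrated near $0$. The resulting fields $X_i$ and $X'_j$ are uniformly close to $\partial_{a_i}v(\cdot,0)$ and $\partial_{\varepsilon_j}b(\cdot,0)$. Each family is therefore a basis at every point.

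The equations have principal parts $2\nabla^2\phi(X_i,X_j')$. A combination of them with smooth coefficients thus reads $\Delta\phi+\beta\cdot\nabla\phi=0$, with $\beta$ smooth. Elliptic regularity and the strong maximum principle make $\phi$ constant, a contradiction.

Finally, $\bar\rho_h\ge2(1-e^{-h^2})$ by (4), with equality for $\cos s_1$. This gives $\inf\rho_h\asymp h^2$. ∎

## Appendix B. Proofs of the Lower Bounds

**Proof of Theorem 2.** Since $\Sigma=\sum_{\xi\ne0}\hat{\mathcal E}(\xi)\hat{\mathcal E}(\xi)^*$, each nonzero frequency satisfies $|\hat{\mathcal E}(\xi)|^2\le\|\Sigma\|_{\rm op}=\operatorname{tr}\Sigma/R$.

At most $(3\ell)^d$ nonzero frequencies have $|\xi|\le\ell$. With $\ell=(R/2)^{1/d}/3$, at least half of the variance therefore lies at frequencies beyond $\ell$. By (5),

$$\bar\rho_h\ge\frac{2M_1}{\operatorname{tr}\Sigma}\ge1-e^{-h^2\ell^2}\gtrsim\min\{1,h^2R^{2/d}\}.$$

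Moreover, for $h\le1$,

$$\frac{M_1}{\operatorname{tr}\Sigma}\ge1-\frac1R\sum_\xi e^{-h^2|\xi|^2}\ge1-\frac{(1+\sqrt\pi/h)^d}{R}\ge1-\frac{(3/h)^d}R .$$

For the upper bound, take $D$ orthonormal features $\sqrt2\cos(\xi\cdot s)$ or $\sqrt2\sin(\xi\cdot s)$ with $0<|\xi|\lesssim D^{1/d}$. Then $\bar\rho_h\le2\max x_\xi\lesssim\min\{1,h^2D^{2/d}\}$. Theorem 1 transfers both orders to any regular world. ∎

**Proof of Lemma 3.** Let $U$ be uniform on $\mathbb T^d$, let $G\sim N(0,I_d)$ be independent, and in this proof put $Z=\mathcal E(U+hG)$. The density of $hG$ on the torus is at most

$$\sum_\xi e^{-h^2|\xi|^2/2}\le(1+\sqrt{2\pi}/h)^d\le(4/h)^d.$$

By data processing, $I(U;Z)\le d\log(4/h)$.

The differential entropy of $Z$ is $\frac D2\log(2\pi e)-\kappa$. Let $C_U=\operatorname{Cov}(Z\mid U)$. Since Gaussians maximize entropy at given covariance,

$$\mathbb E\log\det C_U\ge2d\log(h/4)-2\kappa.\tag{12}$$

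Parseval gives $\mathbb E\operatorname{tr}C_U=M_1$. Now (6) follows from $\det C_U\le(\operatorname{tr}C_U/D)^D$ and Jensen's inequality.

For (7), regress $Z$ on $G$. With the $D\times d$ matrix $J_U=\mathbb E[ZG^\top\mid U]$,

$$C_U=J_UJ_U^\top+R_U,\qquad R_U=\operatorname{Cov}(Z-J_UG\mid U)\succeq0 .$$

Write $\lambda=h^2|\xi|^2$. From $\mathbb E[Ge^{ih\xi\cdot G}]=ih\xi e^{-\lambda/2}$ and $\lambda\ge1-e^{-\lambda}$, we get

$$\mathbb E\operatorname{tr}R_U=\sum_\xi\big(1-e^{-\lambda}-\lambda e^{-\lambda}\big)|\hat{\mathcal E}(\xi)|^2\le M_2 .$$

Choose an orthonormal basis whose last $D-d$ vectors are orthogonal to the range of $J_U$. Hadamard's inequality in this basis, followed by the arithmetic–geometric mean inequality, gives

$$\det C_U\le\Big(\frac{\operatorname{tr}C_U}{d}\Big)^d\Big(\frac{\operatorname{tr}R_U}{D-d}\Big)^{D-d}.$$

Jensen's inequality and (12) yield (7). ∎

**Proof of Theorem 4(a).** Let $r=M_2/M_1=\bar\rho_h/2$. By (5), $M_1\le Dr$ and $M_2\le Dr^2$. Substitute these into (7) and use $(D/(D-d))^{D-d}\le e^d$. The result is

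$$(eD/d)^d\,r^{2D-d}\ge e^{-2\kappa}(h/4)^{2d},$$

which rearranges to the claim. ∎

**Proof of Corollary 5.** By (4), $M_2(h)=2M_1(h)-M_1(\sqrt2h)$. Hence

$$\bar\rho_h=4-2M_1(\sqrt2h)/M_1(h).$$

If the claim failed, there would be $\alpha>d/D$ with $M_1(h)\le2^{-\alpha}M_1(\sqrt2h)$ for all small $h$. Then $M_1(h)=O(h^{2\alpha})$ along a geometric sequence, contradicting (6). Theorem 1 gives the last statement. ∎

## Appendix C. Gaussian Encoders That Attain the Exponent

We use two published inequalities for the quadratic Wasserstein distance $W_2$. The first is Talagrand's inequality [15]:

$$W_2^2(q,\gamma)\le2\,\mathrm{KL}(q\|\gamma).\tag{13}$$

For the second, let $q_t$ be the law of $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, where $X$ has finite variance and $G\sim\gamma$ is independent. The squared $W_2$ speed of $q_t$ is at most $-\frac d{dt}\mathrm{KL}(q_t\|\gamma)$ [16]. By Cauchy–Schwarz,

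$$W_2^2(q_t,q_{2t})\le t\,\mathrm{KL}(q_t\|\gamma).\tag{14}$$

We also need the standard passage from couplings to maps (compare [17]).

**Lemma 7 (Removing randomness).** *Let $(S,Z^*)$ be a coupling with $S$ uniform and $Z^*\sim\gamma$, and put $m^*(s)=\mathbb E[Z^*\mid S=s]$. Then some sequence of Gaussian encoders converges weakly in $L^2$ to $m^*$. Consequently, every $f\in L^2(\mathbb T^d;\mathbb R^D)$ satisfies*

$$\inf_{\mathcal E\ \text{Gaussian}}\|\mathcal E-f\|\le W_2(\operatorname{Law}f(S),\gamma).$$

*Proof.* On each dyadic cube $Q$ of generation $n$, let $\mathcal E_n$ push the uniform law on $Q$ to the law of $Z^*$ given $S\in Q$. Then $\mathcal E_n$ is Gaussian, and it has the same average as $m^*$ on every dyadic cube of generation at most $n$. Since $\|\mathcal E_n\|^2=D$, weak convergence follows. Hence

$$\|\mathcal E_n-f\|^2\to D-2\langle m^*,f\rangle+\|f\|^2=\mathbb E|Z^*-f(S)|^2.$$

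For the last claim, couple $Z^*$ optimally to $f(S)$. ∎

**Proof of Theorem 4(b).** The lower bound follows from (a) and Theorem 1. For the upper bound, we draw a smooth random surface whose law is nearly Gaussian, then correct it with Lemma 7. Constants may depend on $d$ and $D$.

*The surface.* Let $k$ be the autocorrelation of a smooth nonnegative bump supported in $B_{1/2}$, normalized so that $k(0)=1$. It is positive definite and supported in $B_1$. It satisfies $0\le k\le1$, and $1-k(x)\gtrsim|x|^2$ on $B_1$.

For $\Lambda\ge1$, let $f$ have $D$ independent coordinates, each a centered Gaussian field on $\mathbb T^d$ whose covariance is the periodization of $k(\Lambda(y-y'))$. Then

$$\mathbb E\,M_2(f)\le h^4\,\mathbb E\|\nabla^2f\|^2\lesssim h^4\Lambda^4.\tag{15}$$

*Its distance from the Gaussian.* Put $t_0=\Lambda^{-2d/(D-d)}$. Let $q_t$ be the law, given $f$, of

$$Z_t=e^{-t}f(S)+\sqrt{1-e^{-2t}}\,G .$$

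We use the same letters for laws and their densities. Thus $q_t(z)$ is the average over $y$ of the $N(e^{-t}f(y),(1-e^{-2t})I)$ density at $z$.

Let $0<t\le2$, condition on $(S,f(S),G)$, and write $k_y=k(\Lambda(y-S))$. The conditional mean of the term indexed by $y$ in $q_t(Z_t)$ is the density of

$$N\big(e^{-t}k_yf(S),\,(1-e^{-2t}k_y^2)I\big)$$

at $Z_t$. If $k_y=0$, this equals $\gamma(Z_t)$. Otherwise it is at most $\gamma(Z_t)\,e^{|Z_t|^2/2}(1-e^{-2t}k_y^2)^{-D/2}$, and

$$\int_{k_y\ne0}(1-e^{-2t}k_y^2)^{-D/2}dy\lesssim\Lambda^{-d}\int_{\mathbb R^d}(t+|x|^2)^{-D/2}dx\lesssim(t_0/t)^{(D-d)/2}.$$

Unconditionally, $Z_t\sim\gamma$. We apply conditional Jensen, then $\log(1+x)\le\frac65x^{5/6}$, then $D-d\ge3$. For $t_0\le t\le2$ this gives

$$
\mathbb E\,\mathrm{KL}(q_t\|\gamma)=\mathbb E\log\frac{q_t(Z_t)}{\gamma(Z_t)}
\le\mathbb E\log\Big(1+C(t_0/t)^{(D-d)/2}e^{|Z_t|^2/2}\Big)\lesssim(t_0/t)^{5/4}.
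$$

Let $t_j=2^jt_0$, and let $J$ be the first index with $t_J\ge1$. We connect $q_0$ to $\gamma$ in three stages:

- the direct coupling gives $\mathbb E\,W_2^2(q_0,q_{t_0})\le2Dt_0$;
- inequality (14) gives $\mathbb E\,W_2^2(q_{t_j},q_{t_{j+1}})\lesssim2^{-j/4}t_0$ for $j<J$;
- inequality (13) gives $\mathbb E\,W_2^2(q_{t_J},\gamma)\lesssim t_0$.

The square roots are summable, so Minkowski's inequality yields $\mathbb E\,W_2^2(q_0,\gamma)\lesssim t_0$.

*The encoder.* We have $M_2(\mathcal E)\le2M_2(f)+2\|\mathcal E-f\|^2$. By Lemma 7 and (15), some Gaussian encoder has $M_2\lesssim h^4\Lambda^4+t_0$.

Set $\eta=h^{2d/(2D-d)}$ and $\Lambda=\sqrt\eta/h\ge1$. Both terms then equal $\eta^2$. Inequality (7) now bounds the denominator from below:

$$M_1^d\gtrsim h^{2d}M_2^{-(D-d)}\gtrsim\eta^{2D-d}\,\eta^{-2(D-d)}=\eta^d .$$

So $\bar\rho_h=2M_2/M_1\lesssim\eta$, and Theorem 1 completes the proof. ∎

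## Appendix D. Proof of the Exact Curve

By compactness, it suffices to consider sequences $h\to0$ and $D=D(h)$ with $h^{d/D}\to\delta\in[0,1]$, and to prove that $\rho^*\to4\delta/(1+\delta)$. Constants here do not depend on $D$. Error terms are uniform over Gaussian encoders, and $o(D)$ means $D$ times a quantity tending to zero.

**Step 1: freezing the coefficients.** Divide $\mathbb T^d$ into $n^d$ congruent cubes $Q$, where $n=\lfloor1/(h\log(1/h))\rfloor$. Let $\Gamma_Q$ be the value of $\Gamma$ at the center of $Q$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\zeta_1=\varepsilon'-\varepsilon$ and $\zeta_2=\zeta_1+A'-A$.

For $\phi\in L^2$, write $\phi_Q=\phi\mathbf 1_Q$ and $g(Q,\xi)=|\hat\nu(h\Gamma_Q^\top\xi)|^2$. For $j=1,2$, define

$$C_j(\phi)=\sum_Q\mathbb E\big\langle\phi_Q(S),\phi_Q(S+h\Gamma_Q\zeta_j)\big\rangle=\sum_{Q,\xi}g(Q,\xi)^j\,|\hat\phi_Q(\xi)|^2 .$$

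We claim that every Gaussian encoder satisfies

$$\mathcal V_h=D-C_1(\mathcal E)+o(D),\qquad\tfrac12\mathcal N_h=D-2C_1(\mathcal E)+C_2(\mathcal E)+o(D).\tag{16}$$

Let $Y_1'$ be the endpoint from $S$ under $(A,\varepsilon')$, and $Y_2'$ the endpoint under $(A',\varepsilon')$. Put $m_j=\mathbb E\langle\mathcal E(Y),\mathcal E(Y_j')\rangle$. Since $A$ and $\varepsilon$ play symmetric roles, (2) becomes

$$\mathcal V_h=\mathbb E|Z|^2-m_1,\qquad\tfrac12\mathcal N_h=\mathbb E|Z|^2-2m_1+m_2.$$

The density of $Y$ is $1+O(h)$, so $\mathbb E|Z|^2=D+o(D)$.

Fix $A,A',\varepsilon$. The map $(s,\varepsilon')\mapsto(Y,(Y_j'-Y)/h)$ converges in $C^1$ on compact sets to the diffeomorphism $(s,\varepsilon')\mapsto(s,\Gamma(s)\zeta_j)$. The images of a compactly supported density therefore converge in total variation. This follows from the change-of-variables formula for continuous densities, and by $L^1$ approximation in general.

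By dominated convergence, the law of $(Y,(Y'_j-Y)/h)$ tends in total variation to that of $(S,\Gamma(S)\zeta_j)$. So does the law of $(S,\Gamma_{Q(S)}\zeta_j)$, because the cubes shrink and $\zeta_j$ has a density. Also, $S$ and $S+h\Gamma_{Q(S)}\zeta_j$ lie in different cubes with probability $O(hn)=o(1)$.

Thus $m_j$ and $C_j(\mathcal E)$ integrate $\langle\mathcal E(y),\mathcal E(y')\rangle$ against two measures that differ by $o(1)$ in total variation. Both have marginals of bounded density, and $\mathbb E|\mathcal E(S)|^4\le3D^2$. Cauchy–Schwarz gives $m_j=C_j(\mathcal E)+o(D)$, which proves (16).

**Step 2: the lower bound.** We may assume $\delta>0$, so that $D\to\infty$. Let $\mathsf P$ be the probability on pairs $(Q,\xi)$ with weights $|\hat{\mathcal E}_Q(\xi)|^2/D$, and put $x=1-g$. By (16),

$$\frac{\mathcal V_h}D=\int x\,d\mathsf P+o(1),\qquad\frac{\mathcal N_h}{2D}=\int x^2\,d\mathsf P+o(1).$$

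Fix $\theta\in(0,1]$. With $G\sim N(0,I_d)$, we have $M_1(\theta h)=D-\mathbb E\langle\mathcal E(S),\mathcal E(S+\sqrt2\,\theta hG)\rangle$. Discard the pairs in different cubes as in Step 1, and apply (6):

$$\int\big(1-e^{-\theta^2h^2|\xi|^2}\big)d\mathsf P\ge(\theta h/4)^{2d/D}-o(1)=\delta^2-o(1).$$

For every $\ell$, the left side is at most $\mathsf P(h|\xi|>\ell)+\theta^2\ell^2$. Since $\theta$ is arbitrary,

$$\liminf\mathsf P(h|\xi|>\ell)\ge\delta^2\qquad\text{for every }\ell.$$

By the Riemann–Lebesgue lemma, $x\to1$ uniformly as $h|\xi|\to\infty$. With $c=\delta/(1+\delta)$, it follows that

$$\liminf\int x\,d\mathsf P\ge\delta^2,\qquad\liminf\int(x-c)^2d\mathsf P\ge\delta^2(1-c)^2=c^2 .$$

The second inequality says that $\int x^2d\mathsf P\ge2c\int x\,d\mathsf P-o(1)$. The first lets us divide, so $\liminf\rho^*\ge4c$.

**Step 3: the upper bound.** If $\delta=1$, use $\rho_h\le2$. Otherwise fix $\sigma\in(\delta,1)$ and $r>4\sigma/(1+\sigma)$. Define

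$$F(\phi)=2\big(D-2C_1(\phi)+C_2(\phi)\big)-r\big(D-C_1(\phi)\big).$$

By (16), Gaussian encoders satisfy $\mathcal N_h-r\mathcal V_h=F(\mathcal E)+o(D)$. It suffices to find one for which $F(\mathcal E)/D$ is negative and bounded away from zero.

*Random waves.* By continuity of $\hat\nu$, choose $\omega$ with $|\hat\nu(\omega)|^2=1/(1+\sigma)$. On each cube set

$$f(y)=U_Q\cos(\omega_Q\cdot y)+U_Q'\sin(\omega_Q\cdot y),\qquad\omega_Q=h^{-1}\Gamma_Q^{-\top}\omega,$$

where all the $U_Q,U'_Q\sim\gamma$ are independent. Within a cube, $\mathbb E\langle f(y),f(y')\rangle=D\cos(\omega_Q\cdot(y-y'))$. For $m=\sqrt{1-\sigma^2}\,f$, this gives $\mathbb E\,C_j(m)=D(1-\sigma^2)(1+\sigma)^{-j}+o(D)$. Therefore

$$\mathbb E\,F(m)=D\sigma\Big(\frac{4\sigma}{1+\sigma}-r\Big)+o(D).\tag{17}$$

*Soft covering.* Let $q$ be the law, given $f$, of $\tilde Z=m(S)+\sigma G$, where now $G\sim\gamma$. For a fixed position within a cube, the values of $f$ in the $n^d$ cubes are independent with law $\gamma$.

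Use convexity of relative entropy to fix this position. Then apply Jensen's inequality to the cubes not containing $S$, each of which contributes $n^{-d}\gamma(\tilde Z)$ to the density on average. We obtain

$$\mathbb E\,\mathrm{KL}(q\|\gamma)\le\mathbb E\log(1+\eta e^{T}),\qquad\eta=n^{-d}\sigma^{-D},\qquad T=\tfrac12\big(|\tilde Z|^2-|G|^2\big).$$

Here $\eta\to0$, because $n^d=h^{-d+o(1)}$ and $\sigma>\delta$. Both $\tilde Z$ and $G$ are unconditionally standard Gaussian, so $\mathbb E\,T^2\le2D$. Splitting at $T=\frac12\log(1/\eta)$ shows, for $\eta\le\frac14$, that

$$\log(1+\eta e^T)\le\sqrt\eta+\frac{4T^2}{\log(1/\eta)}.$$

By (13), $w=W_2(q,\gamma)$ therefore satisfies $\mathbb E\,w^2=o(D)$.

*An exactly Gaussian encoder.* Fix $f$, couple $Z^*\sim\gamma$ optimally to $\tilde Z$, and let $m^*=\mathbb E[Z^*\mid S=\cdot\,]$. Then $\|m^*-m\|\le w$ and $\|m^*\|\le\sqrt D$.

For fixed $h$, we have $g(Q,\xi)\to0$ as $|\xi|\to\infty$, so $F$ is weakly continuous on bounded sets. Lemma 7 and $0\le g\le1$ give

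$$\inf_{\mathcal E\ \text{Gaussian}}F(\mathcal E)\le F(m^*)\le F(m)+Cw(\sqrt D+w).$$

Take expectations over $f$. The last term contributes $o(D)$, so by (17) the infimum is at most $-c'D$ for some $c'>0$ and all small $h$. Hence $\rho^*<r$ eventually. Letting $r\downarrow4\sigma/(1+\sigma)$ and then $\sigma\downarrow\delta$ completes the proof. ∎
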